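\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{\bf The virtues of being hinged: \\
On the best noise tolerance achievable by \\
time- and sample-efficient large-margin learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

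\begin{abstract}
Suppose that some weighted vote of $d$ base classifiers has margin $\gamma$ on
all but an adversarially chosen $\eta$ fraction of the data. Given
$O(\gamma^{-2}\log d)$ examples, exhaustive search can cope with constant
$\eta$, whereas minimizing a convex potential requires $\eta=O(\gamma)$. We show
that giving up convexity does not close this gap. Under the bipartite planted
clique conjecture, every polynomial-time learner, whatever kind of classifier it
outputs, needs $\tilde\Omega(\eta^2/\gamma^4)$ examples to achieve $51\%$
accuracy. So among efficient learners with nearly optimal sample complexity, the
hinge loss has optimal noise tolerance up to logarithmic factors. We also prove
unconditional lower bounds for boosting algorithms and statistical query
algorithms, which match the hinge loss up to a constant factor.
\end{abstract}

\section{Introduction}

Every convex potential function used for classification can be misled by a few
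badly placed examples. This has prompted a long search for better potentials,
and for learning algorithms that use no convex potential at all. For adversarial
noise, this paper shows that the search cannot gain much unless the learner is
also given more data or superpolynomial time.

\medskip
\noindent {\bf Background.}
\citet{LS10} proved that random classification noise can reduce any convex
potential minimizer to the accuracy of a coin toss. The unhinged loss of
\citet{VRMW15} is unaffected by such noise, but \citet{LS21} showed that it can
fail just as badly on clean, separable data. They asked how well robustness can
be traded against usefulness for learning. When the noise is random, the
difficulty lies with the method, since there are boosting algorithms of other
kinds that tolerate it \citep{KS05}.

Less is known when the noise is adversarial. If the target has margin $\gamma$,
then minimizing the hinge loss tolerates a noise rate of order $\gamma$, and so
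does smooth boosting \citep{Ser03}. The corresponding approximation ratio is
$O(1/\gamma)$, and no convex loss does better \citep{LS11,BLSS12}. For Euclidean
margins, a factor of $\sqrt{\log(1/\gamma)}$ can be gained by other means
\citep{LS11,BS12}, but kernel methods can gain at most a polylogarithmic factor
\citep{DLS14}.

Those lower bounds concern particular families of algorithms. For general
algorithms, \citet{DKM19} rule out a ratio of $(1/\gamma)^{c}$, for some $c>0$,
under the sliding scale conjecture, but only when the output must be a linear
classifier. If any classifier is allowed, the published lower bounds on the ratio
that we know of are subpolynomial, such as $2^{\log^{1-\nu} d}$ in dimension $d$
\citep{Dan16}; see also \citet{Tie23}.

\medskip
\noindent {\bf This paper.}
We use the $\ell_1$ margin, which is the notion relevant to boosting and the one
used by \citet{LS21}. We prove three lower bounds on learning with noise rate
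$\eta$.
\begin{itemize}
\item Under the bipartite planted clique conjecture, \emph{every}
polynomial-time learner needs $\tilde\Omega(\eta^2/\gamma^4)$ examples
(Theorem~\ref{thm:main}). This is our main result. It implies that with
$\gamma^{-2}\polylog(d/\gamma)$ examples, the best ratio achievable in polynomial
time is $\tilde\Theta(1/\gamma)$, although ratio $1$ is achievable without the
time limit. The ratio remains polynomially large with $\gamma^{-c}$ examples for
any $c<4$.
\item No boosting algorithm tolerates $\eta=\gamma/(1+\gamma)$ unless it runs
for $\Omega(\gamma d)$ rounds, even with unlimited data and computation
(Proposition~\ref{prop:boost}).
\item A statistical query algorithm that tolerates a large constant multiple of
$\gamma$ needs roughly $d^4$ queries, where the hinge loss needs roughly $d$. If
$\eta/\gamma\to\infty$, then any polynomial number of queries requires the
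accuracy afforded by $\Omega(\eta^6/\gamma^8)$ examples (Theorem~\ref{thm:sq}).
\end{itemize}
We do not obtain a polynomial lower bound on the ratio for learners that may use
an arbitrary polynomial amount of both time and data. In that respect our results
are incomparable with those of \citet{Dan16}.

The main ideas that we borrow come from robust sparse mean estimation.
\citet{BB20} proved that problem hard by rotating a planted biclique into a
lopsided mixture of sparse Gaussians whose mean is zero, and \citet{DKS17} proved
statistical query lower bounds for it by matching moments. Our starting point is
that the \emph{majority} component of such a mixture can be made to have an
$\ell_1$ margin, and that this margin can be almost as large as the weight of the
minority component. Our reduction is a variant of that of \citet{BB20}. It uses
an expander in place of their design matrices, and so needs no promise about
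where the planted rows lie. Turning a sample-bounded learner into a distinguisher
follows \citet{DLS13}.

\section{Preliminaries}

\subsection{Background: what convex potentials achieve}

\noindent {\bf Noisy large-margin learning problems.}
An example is a pair $(x,y)\in\bits^d\times\bits$, where we think of $x_i$ as the
prediction of the $i$th base classifier. We write $z=yx$ throughout. For a
distribution $\cD$ over examples and $0<\gamma<1$, let
\[
\opt_\gamma(\cD)=\min_{\|w\|_1\le 1}\ \Pr_{(x,y)\sim\cD}[\,y(w\cdot x)<\gamma\,].
\]
Thus $\opt_\gamma(\cD)=0$ exactly when $\cD$ is linearly separable with margin
$\gamma$. The \emph{error} of a classifier $h:\bits^d\to\bits$ is
$\Pr_{\cD}[h(x)\ne y]$.

\begin{definition}
A learner is given $d$, $\gamma$ and access to $\cD$. It \emph{tolerates noise
rate $\eta$} if, whenever $\opt_\gamma(\cD)\le\eta$, with probability at least
$2/3$ it outputs a classifier with error at most $0.49$. It has \emph{ratio}
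$\alpha$ if, given also $\epsilon>0$, with probability at least $2/3$ it outputs
a classifier with error at most $\alpha\cdot\opt_\gamma(\cD)+\epsilon$. It is
\emph{efficient} if it runs in time $\poly(d,1/\gamma,1/\epsilon)$ and outputs
its classifier as a Boolean circuit.
\end{definition}
Taking $\epsilon=0.24$ shows that a learner with ratio $\alpha$ tolerates noise
rate $1/(4\alpha)$.

\medskip
\noindent {\bf The hinge loss.}
Let $\phi(t)=\max\{0,1-t\}$. The following benchmark is well known.

\begin{proposition}\label{prop:hinge}
With $O(\log(2d)/(\gamma\epsilon)^2)$ examples, minimizing the sample average of
$\phi(v\cdot z)$ over $\|v\|_1\le1/\gamma$ and predicting $\sign(v\cdot x)$ gives
an efficient learner with ratio $1+1/\gamma$. With the same number of examples,
an inefficient learner achieves ratio $1$.
\end{proposition}
\begin{proof}
On $n$ examples, the maps $z\mapsto v\cdot z$ have Rademacher complexity
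$O(\gamma^{-1}\sqrt{\log(2d)/n})$. So for any $1$-Lipschitz loss, with
probability $2/3$ all sample averages are within $\epsilon/2$ of their
expectations \citep{BM02}. Both $\phi$ and $\min\{1,\phi\}$ are $1$-Lipschitz
upper bounds on the zero-one loss. If $w$ attains $\opt_\gamma$, then at
$v=w/\gamma$ their expectations are at most $(1+1/\gamma)\opt_\gamma$ and
$\opt_\gamma$ respectively. Minimizing the first is a linear program, and
minimizing the second gives ratio $1$.
\end{proof}

\subsection{Planted bicliques}

Let $k\le N$ and $m\le d$. A \emph{null} matrix is uniformly distributed over
$\bits^{N\times d}$. A \emph{planted} matrix is obtained from a null matrix by
choosing a uniformly random set $R$ of $k$ rows and a uniformly random set $S$ of
$m$ columns, and setting every entry in $R\times S$ to $1$. We use the following
form of the bipartite planted clique conjecture \citep{BB20}; see also
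\citet{FGRVX17} for unconditional evidence of the hardness of planted bicliques.

\begin{conjecture}\label{conj:bpc}
Let $N,d,k,m$ be positive integer functions of $L$, computable in time
$\poly(L)$, such that $N$ and $d$ are both $L^{\Theta(1)}$, $k=o(\sqrt N)$ and
$m=o(\sqrt d)$. Then no randomized $\poly(L)$-time algorithm distinguishes null
from planted matrices, for all large $L$, with its two error probabilities
summing to at most $1/2$.
\end{conjecture}
We need the case in which $d$ is much larger than $N$. We do not know how to
derive this case from the planted clique conjecture for ordinary graphs.

\section{No efficient learner is much more robust than the hinge loss without
more data}\label{sec:main}

In this section $L$ is a large integer, and we set
\[
\gamma=1/L,\qquad \ell=\ln L,\qquad d=L^7 .
\]

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj:bpc}. Let $\eta=\eta(L)$ be rational and computable
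in time $\poly(L)$, with $\gamma\ell^2\le\eta\le1$. Then there is no efficient
learner that, for all large $L$, draws at most
\[
\frac{\eta^2}{\gamma^4\,\ell^{9}}
\]
examples and tolerates noise rate $\eta$.
\end{theorem}

\begin{corollary}\label{cor:ratio}
Assume Conjecture~\ref{conj:bpc}, and fix a rational $c\in[2,4)$. For every
efficient learner that uses $\gamma^{-c}\polylog(d/\gamma)\poly(1/\epsilon)$
examples, there is a constant $b$ such that, for infinitely many $L$, its ratio
is at least $\gamma^{-(2-c/2)}/\ell^{\,b}$. In particular, for $c=2$ the ratio in
Proposition~\ref{prop:hinge} is optimal up to a polylogarithmic factor.
\end{corollary}
\begin{proof}
Run the learner with $\epsilon=0.24$, and choose $\eta$ within a factor $2$ of
$\gamma^{2-c/2}\ell^{\,b-1}$. If $b$ is large enough, then for all large $L$ this
$\eta$ is admissible and the learner obeys the sample bound of
Theorem~\ref{thm:main}. So its ratio exceeds $1/(4\eta)$ infinitely often.
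\end{proof}

Here is the idea of the reduction. The rows of the input matrix will become the
vectors $z$ of a data set. At first only the $k$ planted rows, a vanishing
fraction, have a margin with respect to the uniform vote over $S$. We make the
entries Gaussian and then mix the rows by a linear map. In the columns of $S$,
the map gives a negative push to at most an $\eta$ fraction of the rows, and a
small compensating positive push to \emph{all} the others. The small push is the
margin.

\medskip
\noindent {\bf Parameters.}
Let
\[
N=\left\lfloor\frac{\eta^2}{\gamma^4\ell^8}\right\rfloor,\quad
k=\left\lfloor\frac{\sqrt N}{\ell}\right\rfloor,\quad
m=L^3,\quad
r=\left\lfloor\frac{\eta N}{k}\right\rfloor,\quad
\lambda=4\sqrt{r\ln N},\quad
\mu=\frac1{10\sqrt\ell}.
\]
Then $L^2/(2\ell^4)\le N\le L^4$, $k=o(\sqrt N)$ and $m=o(\sqrt d)$, so
Conjecture~\ref{conj:bpc} applies. Also
$\eta N/k\ge\eta\ell\sqrt N\ge\eta^2/(2\gamma^2\ell^3)\ge\ell/2\ge1$. Therefore
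\begin{equation}\label{eq:floors}
k\ge\frac{\sqrt N}{2\ell}\qquad\text{and}\qquad
\frac{\eta N}{2}\le rk\le\eta N .
\end{equation}

We need two lemmas. The first is a standard device \citep{MW15,BBH18}.

\begin{lemma}\label{lem:gauss}
There is an efficient randomized map from $\bits$ to $\mathbb R$ that sends a
uniform bit to $\mathcal N(0,1)$, and sends the bit $1$ to a distribution within
total variation distance $L^{-8}$ of $\mathcal N(\mu,1)$.
\end{lemma}
\begin{proof}
Let $g$ be the density of $\mathcal N(0,1)$. Let $f_1$ be the density of
$\mathcal N(\mu,1)$ conditioned on being at most $1/(2\mu)=5\sqrt\ell$. Since
$5\sqrt\ell-\mu\ge4\sqrt\ell$, the event conditioned on has probability
$p\ge1-L^{-8}$. On the support of $f_1$ we have
$f_1(t)/g(t)=e^{\mu t-\mu^2/2}/p\le e^{1/2}/p\le2$, so $f_{-1}=2g-f_1$ is a
density too. Map the bit $b$ to a draw from $f_b$. To produce one, draw $t$ from
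$g$ and accept it with probability $f_b(t)/(2g(t))$; each trial succeeds with
probability $1/2$.
\end{proof}

The second lemma supplies the linear map. It is the familiar fact that random
Cayley graphs are expanders \citep{AR94}. We write $\|\cdot\|$ for the operator
norm and $\one_R$ for the indicator vector of $R$.

\begin{lemma}\label{lem:mix}
One can efficiently sample an $N\times N$ matrix $A$ such that (a) $\|A\|\le1$
with probability $1-o(1)$, and (b) for every set $R$ of $k$ rows, all but at most
$\eta N$ coordinates of $A\one_R$ are equal to $rk/(N\lambda)$.
\end{lemma}
\begin{proof}
Index rows and columns by $\mathbb Z_N$, and draw $c_1,\dots,c_r$ independently
and uniformly from $\mathbb Z_N$. Let $B_{ii'}$ be the number of $t$ with
$i-i'=c_t$, and put
\[
A_{ii'}=\frac1\lambda\left(\frac rN-B_{ii'}\right).
\]
The vector $B\one_R$ has at most $rk\le\eta N$ nonzero coordinates, which proves
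(b).

Since $A$ is circulant, its norm is the largest modulus of an eigenvalue. The
eigenvalues are $0$ and $-\lambda^{-1}\sum_t\omega^{ac_t}$ for $a=1,\dots,N-1$,
where $\omega$ is a primitive $N$th root of unity. The terms of each sum are
independent and have mean zero. By Hoeffding's inequality, its real part exceeds
$\sqrt{8r\ln N}=\lambda/\sqrt2$ in absolute value with probability at most
$2N^{-4}$, and likewise for its imaginary part. So $\|A\|>1$ with probability at
most $4N^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such a learner exists. It draws at most $2N/\ell\le N/100$ examples.
Given a matrix in $\bits^{N\times d}$, we proceed as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:gauss} independently to every entry, obtaining a
matrix $G$.
\item Draw $A$ as in Lemma~\ref{lem:mix}, and answer arbitrarily if $\|A\|>1$.
Otherwise let
\[
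Y=AG+(I-AA^{\top})^{1/2}G',
\]
where $G'$ is a new $N\times d$ matrix of independent standard Gaussians.
\item Let $z_i\in\bits^d$ be the vector of signs of the $i$th row of $Y$. Draw
independent uniform labels $y_i\in\bits$ and put $x_i=y_iz_i$. Let $\cD$ be the
distribution of $(x_i,y_i)$ for a uniformly random row $i$.
\item Run the learner on independent draws from $\cD$, and compute the error of
its classifier $h$ under $\cD$. Answer ``planted'' if this is at most $0.49$, and
``null'' otherwise.
\end{enumerate}
This takes time $\poly(L)$. We have used real numbers only for readability. Just
the signs of $Y$ matter, so keeping $\poly(L)$ bits of precision and stopping
each rejection loop after $L$ trials changes the outcome with probability $o(1)$.
At the cost of another $o(1)$, we may fix an $A$ with $\|A\|\le1$.

Step 2 acts on each column separately. It turns a column distributed as
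$\mathcal N(\nu,I)$ into one distributed as $\mathcal N(A\nu,I)$.

\medskip
\noindent\emph{Null matrices.}
The entries of $G$, and hence those of $Y$, are independent standard Gaussians.
So the $z_i$ are independent and uniform, and the labels $y_1,\dots,y_N$ are
uniform and independent of $x_1,\dots,x_N$. Condition on all of the $x_i$, on the
rows given to the learner and their labels, and on the learner's coins. This
fixes $h$. At least $0.99N$ labels remain independent and uniform, and $h$
disagrees with each of them with probability $1/2$. The expected number of these
disagreements is at least $0.495N$. By Hoeffding's inequality we answer
``planted'' with probability $e^{-\Omega(N)}$.

\medskip
\noindent\emph{Planted matrices.}
Fix $R$ and $S$. Up to total variation distance $kmL^{-8}\le L^{-3}$, the columns
of $G$ are independent, distributed as $\mathcal N(\mu\one_R,I)$ inside $S$ and
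as $\mathcal N(0,I)$ outside it. We may therefore assume that they are. The
entries of $Y$ are then independent Gaussians of variance $1$. By
Lemma~\ref{lem:mix}(b), there are at least $(1-\eta)N$ rows $i$, which we call
\emph{good}, such that $Y_{ij}$ has mean $s:=\mu rk/(N\lambda)$ for every
$j\in S$. Using (\ref{eq:floors}), and then $\ln N\le4\ell$ and
$\sqrt N\le\eta/(\gamma^2\ell^4)$, we get
\[
s^2=\frac{\mu^2\,rk^2}{16N^2\ln N}
\ \ge\ \frac{\mu^2\,\eta k}{32N\ln N}
\ \ge\ \frac{\mu^2\,\eta}{64\,\ell\sqrt N\ln N}
\ \ge\ \frac{\gamma^2\ell}{25600}.
\]
So $s\ge4\gamma$ for large $L$. The standard normal density is at least $1/4$ on
$[0,4\gamma]$. Hence, in a good row $i$, the bits $z_{ij}$ with $j\in S$ are
independent and have mean at least $2\gamma$.

Let $w=\one_S/m$, so that $\|w\|_1=1$. By Hoeffding's inequality, for each good
row,
\[
\Pr[\,y_i(w\cdot x_i)<\gamma\,]=\Pr[\,w\cdot z_i<\gamma\,]
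\le e^{-m\gamma^2/2}=e^{-L/2}.
\]
As $N\le L^4$, with probability $1-o(1)$ every good row has margin at least
$\gamma$, and then $\opt_\gamma(\cD)\le\eta$. So we answer ``planted'' with
probability at least $2/3-o(1)$.

The two error probabilities sum to at most $1/3+o(1)$, contradicting
Conjecture~\ref{conj:bpc}.
\end{proof}

\noindent {\bf Smaller target error.}
By Proposition~\ref{prop:hinge}, the hinge loss reaches error $\epsilon$ at a
noise rate of order $\epsilon\gamma$. The dependence on $\epsilon$ is also tight.
Let $\epsilon\le1/3$, and suppose that an efficient learner reaches error
$\epsilon$ with probability $2/3$ whenever $\opt_\gamma\le3\epsilon\eta$, using
at most $\eta^2/(\epsilon\gamma^4\ell^9)$ examples. In Step 4, give it a draw
from $\cD$ with probability $3\epsilon$, and otherwise the all-ones vector with
label $1$, on which $w$ has margin $1$. Error $\epsilon$ on this mixture implies
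error at most $1/3$ on $\cD$. By Markov's inequality, the learner sees at most
$N/100$ rows with probability $1-o(1)$. So the proof gives the same
contradiction.

\section{Unconditional lower bounds}

We now turn to two models in which no conjecture is needed. Both proofs use the
following family. Given a distribution $\cA$ over $\bits^m$ that is invariant
under permuting coordinates, and a set $S\subseteq[d]$ of size $m$, define
$\cD_S$ as follows. Draw the coordinates of $z$ in $S$ from $\cA$, draw the other
coordinates of $z$ and the label $y$ independently and uniformly, and put
$x=yz$. Taking $w=\one_S/m$ shows that
\begin{equation}\label{eq:opt}
\opt_\gamma(\cD_S)\le\Pr_{\cA}[\,z_1+\dots+z_m<\gamma m\,].
\end{equation}
Note that $\cA$ is determined by the distribution of $z_1+\dots+z_m$.

\subsection{Boosting algorithms}

By a \emph{booster} we mean any procedure of the following form. It sees the
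labels of a sample of arbitrary size. In each round it assigns real weights to
the examples, possibly negative. A weak learner then returns the coordinate of
$x$ whose weighted sum is largest in absolute value, with ties going to the
smallest index, together with the values of that coordinate on the sample. At the
end, the booster outputs an arbitrary function of the coordinates that were
returned. This covers non-convex potentials, relabeling, and branching programs.
The next fact is simple and may be folklore.

\begin{proposition}\label{prop:boost}
Let $\gamma=1/m$ for an odd integer $3\le m<d$. For every booster that runs for
$q$ rounds, there is a distribution with $\opt_\gamma\le\gamma/(1+\gamma)$ on
which its error is exactly $1/2$ with probability at least $1-qm/(d-m+1)$.
\end{proposition}
\begin{proof}
Under $\cA$, let the sum be $1$ with probability $m/(m+1)$ and $-m$ otherwise.
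Then each coordinate is unbiased, and (\ref{eq:opt}) gives
$\opt_\gamma(\cD_S)\le1/(m+1)=\gamma/(1+\gamma)$.

Let $S=\{i_1,\dots,i_m\}$ be uniformly random and listed in random order, and put
$J_t=([d]\setminus S)\cup\{i_t\}$. Given $J_t$, the index $i_t$ is uniform in
$J_t$. The labels and the coordinates in $J_t$ are uniform bits independent of
$i_t$. So if the weak learner is confined to $J_t$, it ever returns $i_t$ with
probability at most $q/(d-m+1)$.

Suppose this happens for no $t$, with the sample and the booster's coins held
fixed. By induction on the round, all $m$ confined runs agree with the real run,
and it returns no coordinate in $S$. The coordinates outside $S$ are jointly
independent of $y$, so the error is $1/2$. Averaging over $S$ finishes the proof.
\end{proof}

This example does not fool a learner that can inspect the features, since the
coordinates in $S$ are correlated in pairs. We next remove those correlations.

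\subsection{Statistical query algorithms}

A statistical query learner \citep{Kea98} sees no examples. It adaptively chooses
functions $\psi$ from examples to $[-1,1]$, and for each one is told
$\E_{\cD}[\psi]$ to within an adversarial error of at most $\tau$. Estimating a
mean to this accuracy takes about $\tau^{-2}$ examples in general. Mirror descent
on the hinge loss tolerates noise rate $\gamma/8$ using
$O(\gamma^{-2}d\log d)$ queries with $\tau=\Theta(\gamma)$ \citep[see][]{FGV17}.

\begin{theorem}\label{thm:sq}
Let $\eta=K\gamma\le1$ with $K\ge2^{16}$, let $d\ge2\gamma^{-4}$, and let
$\tau\le1/100$. Suppose that a learner tolerates noise rate $\eta$ using $q$
statistical queries of accuracy $\tau$. Then
\[
q+1\ \ge\ \frac{\tau^2}{12}\,(\gamma^4d)^{\,j+1}
\]
holds for $j=3$. It also holds for every integer $j$ such that
$4\le j\le2^{-12}K$ and $\tau\ge2^{48}j^4\gamma/K^3$.
\end{theorem}

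We have not tried to optimize the constants. The case $j=3$ says that when
$\gamma$ and $\tau$ are $d^{-o(1)}$, improving on the hinge loss by a large
constant factor takes $d^{4-o(1)}$ queries.

For the other case, let $d\ge\gamma^{-5}$, let $q\le d^a$ for a fixed integer
$a$, and take $j=5a+15$. If both conditions on $j$ held, then
$\tau\ge\gamma^4\ge1/d$, and the theorem would give $q+1\ge d^{a+1}/12$, which is
false for large $d$. So either $K=O(1)$ or $\tau=O(\gamma/K^3)$, that is,
$\tau^{-2}=\Omega(\eta^6/\gamma^8)$. In particular, with polynomially many
queries of accuracy $\Theta(\gamma)$, the hinge loss is optimal up to a constant
factor.

We first construct $\cA$. For $t\le m$, write $\theta_t=\E_{\cA}[z_1\cdots z_t]$.

\begin{lemma}\label{lem:A}
Let $\eta=K\gamma\le1$ with $K\ge2^{16}$. There are an integer
$m\le2^{-14}\gamma^{-2}$ and a permutation-invariant distribution $\cA$ over
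$\bits^m$ such that
\begin{enumerate}
\item[(a)] $\Pr_{\cA}[z_1+\dots+z_m<\gamma m]\le\eta$;
\item[(b)] $\theta_1=\theta_2=\theta_3=0$;
\item[(c)] $\sum_{t=4}^{j}\binom jt\theta_t^2\le
\frac12\left(2^{48}j^4\gamma/K^3\right)^2$ whenever $4\le j\le2^{-12}K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m$ be the largest even integer that is at most
$2^{-14}\eta/\gamma^2=2^{-14}K^2/\eta$, and put $\rho=(\eta m)^{-1/2}$. Then
$2^{-15}K^2\le\eta m\le2^{-14}K^2$, so $\rho\le2^8/K\le2^{-8}$. Let $s_0$ be the
least even integer that is at least $\gamma m$. Let $Q$ be the least even integer
that is at least $\sqrt{m/\eta}=\rho m$. Both $\gamma m=\eta m/K$ and $2$ are at
most $2^{-7}\sqrt{\eta m}$, so
\[
s_0\le\frac{\sqrt{\eta m}}{64},\qquad
Q\le2\sqrt{m/\eta}=2\rho m\le\frac m2,\qquad
\sigma:=\frac{s_0}{Q}\le\frac{\eta}{64}.
\]
Define
\[
a=\frac{m-s_0^2}{5Q^2-2s_0^2},\qquad
u=(1-2a)\,\frac{4\sigma-\sigma^3}{3},\qquad
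v=(1-2a)\,\frac{\sigma-\sigma^3}{6}.
\]
Since $s_0^2\le m/2$ and $m/\eta\le Q^2\le4m/\eta$, we have
$\eta/40\le a\le\eta/4$. Also $0\le v\le u\le\eta/48\le a$. So we may define
$\cA$ by giving $s=z_1+\dots+z_m$ the distribution
\[
\Pr[s=s_0]=1-2a,\qquad
\Pr[s=\pm Q]=\frac{a\mp u}2,\qquad
\Pr[s=\pm2Q]=\frac{a\pm v}2 .
\]
Part (a) holds because $s_0\ge\gamma m$. For (b), we compute
\begin{align*}
\E[s]&=Q\big((1-2a)\sigma-u+2v\big)=0,\\
\E[s^2]&=(1-2a)s_0^2+5aQ^2=m,\\
\E[s^3]&=Q^3\big((1-2a)\sigma^3-u+8v\big)=0 .
\end{align*}
By permutation invariance, these moments equal $m\theta_1$, $m+m(m-1)\theta_2$
and $m(3m-2)\theta_1+m(m-1)(m-2)\theta_3$ respectively. This gives (b).

For (c), note that $j\rho\le1/16$, and so $j\le m/2$. Fix a value of $s$, and let
$\kappa_t$ be the expectation of $z_1\cdots z_t$ given that value. Multiplying
$z_1\cdots z_t$ by $z_1+\dots+z_m$ gives
$s\kappa_t=t\kappa_{t-1}+(m-t)\kappa_{t+1}$. Hence, for $1\le t<j$,
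\[
|\kappa_{t+1}|\le\frac{2|s|}m\,|\kappa_t|+\frac{2j}m\,|\kappa_{t-1}| .
\]
As $\kappa_0=1$ and $\kappa_1=s/m$, induction shows that $|\kappa_t|\le\beta^t$
for $t\le j$, where
\[
\beta=\frac{2|s|}m+\sqrt{\frac{2j}m}=\frac{2|s|}m+\rho\sqrt{2j\eta}.
\]
For $s=s_0$ we have $\beta\le\eta\rho/32+\rho\sqrt{2j\eta}\le2\rho\sqrt{j\eta}$.
The other values of $s$ have total probability at most $\eta$, and for them
$\beta\le8\rho+\rho\sqrt{2j}\le10\rho\sqrt j$. So
$|\theta_t|\le2\eta\,(10\rho\sqrt j)^t$ for $2\le t\le j$. Since
$100j^2\rho^2\le1/2$,
\[
\sum_{t=4}^j\binom jt\theta_t^2
\le4\eta^2\sum_{t\ge4}(100j^2\rho^2)^t
\le8\eta^2(100j^2\rho^2)^4
=\tfrac12\left(4\cdot10^4\,j^4\eta\rho^4\right)^2 .
\]
Finally, $4\cdot10^4\le2^{16}$ and $\eta\rho^4\le2^{32}\gamma/K^3$.
\end{proof}

The rest of the proof is the average correlation argument of \citet{FGRVX17}.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
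Take $\cA$ from Lemma~\ref{lem:A}. By (\ref{eq:opt}),
$\opt_\gamma(\cD_S)\le\eta$ for every $S$. Let $\cU$ be the uniform distribution
over examples, take inner products in $L^2(\cU)$, and write
$\chi_T=\prod_{i\in T}z_i$. The density of $\cD_S$ with respect to $\cU$ is
$1+H_S$, where $H_S=\sum_{T\subseteq S,\ |T|\ge4}\theta_{|T|}\chi_T$. If
$|S\cap S'|=i$, then
\[
\langle H_S,H_{S'}\rangle=\sum_{t=4}^{i}\binom it\theta_t^2 .
\]
This is always at most $2^i$. When $i\le j$ it is at most $\tau^2/2$: the sum is
empty if $j=3$, and otherwise Lemma~\ref{lem:A}(c) applies. For fixed $S$, the
fraction of sets $S'$ with $|S\cap S'|=i$ is at most
$\binom mi(m/d)^i\le(m^2/d)^i$. We also have $2m^2/d\le1/(\gamma^4d)\le1/2$.

Fix a query $\psi$. Let $\mathcal S$ be the family of sets $S$ for which
$\E_{\cD_S}[\psi]-\E_{\cU}[\psi]=\langle\psi,H_S\rangle$ exceeds $\tau$. Suppose
that it contains a fraction $p>0$ of all sets of size $m$. By the
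Cauchy--Schwarz inequality,
\[
\tau^2\le\big\|\E_{S\in\mathcal S}H_S\big\|^2
=\E_{S,S'\in\mathcal S}\langle H_S,H_{S'}\rangle
\le\frac{\tau^2}2+\frac1p\sum_{i>j}\left(\frac{2m^2}d\right)^i
\le\frac{\tau^2}2+\frac2p\,(\gamma^4d)^{-(j+1)} .
\]
The same argument applies to $-\psi$. So $\E_{\cU}[\psi]$ is a valid answer to
$\psi$ for all but a fraction $\delta:=8\tau^{-2}(\gamma^4d)^{-(j+1)}$ of the
sets $S$.

For each $S$, consider the oracle that answers $\E_{\cU}[\psi]$ whenever this is
valid for $\cD_S$, and answers truthfully otherwise. Fix the learner's coins.
Answering every query with $\E_{\cU}[\psi]$ determines $q$ queries and a
classifier $h$. Add $y\,h(x)$ as one more query; its mean under $\cU$ is $0$. For
all but a fraction $(q+1)\delta$ of the sets $S$, all $q+1$ answers are valid.
For these $S$ the learner outputs $h$, whose error under $\cD_S$ is at least
$(1-\tau)/2>0.49$. Averaging over the coins shows that for some $S$ the learner
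succeeds with probability at most $(q+1)\delta$. Hence $(q+1)\delta\ge2/3$, which
is the claimed bound.
\end{proof}

\section{Discussion}

Convex potentials are sensitive to both random and adversarial noise, but for
different reasons. The sensitivity to random noise can be cured by changing the
algorithm. Our results indicate that the sensitivity to adversarial noise is a
cost of learning quickly from few examples. For this kind of noise, they answer
the question of \citet{LS21} about trading robustness against accuracy, up to
logarithmic factors and subject to Conjecture~\ref{conj:bpc}. Any potential that
is substantially more robust than the hinge loss, whether it is bounded,
symmetric or otherwise, must either need substantially more data or be
intractable to minimize.

Several questions remain. The most important is whether the ratio
$\gamma^{-1+o(1)}$ is still optimal when the learner may use any polynomial
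number of examples. Appendix~\ref{a:fourth} shows that a proof would have to go
beyond ours, because a noisy large-margin distribution can always be told apart
from the uniform distribution with $O(\eta^6\gamma^{-8}\log d)$ examples. One
would also like to match this figure by a reduction, and to base
Theorem~\ref{thm:main} on the ordinary planted clique conjecture. Finally, we do
not know the best ratio for Euclidean margins, even at the optimal sample size.

\appendix

\section{Fourth moments always reveal a noisy margin}\label{a:fourth}

The following shows that $O(d^4)$ queries of accuracy
$\Omega(\gamma^4/\eta^3)=\Omega(\gamma/K^3)$ distinguish $\cU$ from every
distribution with $\opt_\gamma\le\eta$. So no argument that hides the target in
the uniform distribution can improve the exponents in $d^4$ and $\gamma/K^3$ that
appear in Theorem~\ref{thm:sq}.

\begin{proposition}
Let $\gamma\le\eta\le1/100$ and $\opt_\gamma(\cD)\le\eta$. Then
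$|\E_{\cD}[\chi_T]|\ge2^{-16}\gamma^4/\eta^3$ for some $T\subseteq[d]$ with
$1\le|T|\le4$.
\end{proposition}
\begin{proof}
Let $\delta$ be the largest of these biases. Let $w$ attain $\opt_\gamma(\cD)$,
and put $F=w\cdot z$ and $\sigma=\|w\|_2\le1$. Since $\|w\|_1\le1$, each of the
first four moments of $F$ is within $\delta$ of its value under $\cU$. Thus
\[
|\E F|\le\delta,\qquad \E F^2\ge\sigma^2-\delta,\qquad
\E F^4\le3\sigma^4+\delta .
\]
Also $\E|F|\ge\gamma/2$. If $\delta\ge\gamma/4$ we are done, since
$\gamma\le\eta$. So assume that $\delta<\gamma/4\le\E|F|/2$. As
$\Pr[F<0]\le\eta$, H\"older's inequality gives
$\E|F|=\E F+2\E\max\{0,-F\}\le\delta+2\eta^{3/4}(\E F^4)^{1/4}$. Therefore
\begin{equation}\label{eq:holder}
\gamma/2\le\E|F|\le4\eta^{3/4}(\E F^4)^{1/4}.
\end{equation}
If $\delta<\sigma^4/4$, then H\"older's inequality and (\ref{eq:holder}) would
give
\[
\tfrac34\sigma^2\le\E F^2\le(\E|F|)^{2/3}(\E F^4)^{1/3}
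\le4^{2/3}\sqrt{\eta\E F^4}\le\tfrac12\sigma^2,
\]
which is impossible because $w\ne0$. So $\E F^4\le13\delta$, and
(\ref{eq:holder}) yields $\delta\ge\gamma^4/(13\cdot2^{12}\eta^3)$.
\end{proof}

\end{document}
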